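\documentclass[conference,letterpaper,11pt,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\def\F{\mathbb{F}}
\def\K{\mathbb{K}}
\def\D{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\TL{\Theta_{\mathrm{lin}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Linear Shannon Capacity of Cayley Graphs\\ in Small Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear Shannon capacity of a graph on $\F_q$ measures how well linear codes can perform in zero-error communication. For the Cayley graph of a nonempty symmetric set $S\subseteq\F_q\setminus\{0\}$, a bound of Calderbank, Frankl, Graham, Li and Shepp, reproved by Guruswami and Riazanov, says that this capacity is at most $q^{1-1/K}$ with $K=(q-1)/|S|$. We show that in characteristic $p$ one can take $K=O\big(p\,(1+\log_p(q/|S|))\big)$. For fixed $p$ this is an exponential improvement. For prime fields it gives nothing new.

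\smallskip
In each fixed characteristic, the logarithmic order is optimal among bounds that depend only on $q$ and $|S|$. In characteristic two we also find the leading constant: the best such bound has $K=(1+o(1))\log_2(q/|S|)$ as $q/|S|\to\infty$. The proof applies the polynomial method to a filtration built from the Frobenius map.
\end{abstract}

\section{Introduction}

Let $G^n$ denote the $n$-th strong power of a graph $G$. Two distinct words over $V(G)$ are adjacent in $G^n$ when their letters are equal or adjacent in every position. The Shannon capacity~\cite{Shannon} is
\[ \Theta(G)=\sup_n \alpha(G^n)^{1/n}, \]
where $\alpha$ is the independence number. If the edges of $G$ join the letters that a channel can confuse, then independent sets of $G^n$ are the zero-error codes of length $n$. The classical upper bounds on $\Theta(G)$ are Lov\'asz's theta function $\vartheta(G)$~\cite{Lovasz} and Haemers' rank bound~\cite{Haemers}.

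When $V(G)=\F_q$, one may admit only those independent sets that are $\F_q$-linear subspaces. The resulting quantity $\TL(G)$ is the \emph{linear Shannon capacity}~\cite{GR}. We study it for the Cayley graph $\Gamma(\F_q,S)$ of a nonempty set $S=-S$ with $0\notin S$, in which $x\sim y$ when $x-y\in S$. The main theorem of Guruswami and Riazanov~\cite{GR} is
\begin{equation}\label{eq:old}
\TL\big(\Gamma(\F_q,S)\big)\le q^{1-\frac{|S|}{q-1}} .
\end{equation}
Calderbank, Frankl, Graham, Li and Shepp~\cite{Sperner} had earlier derived it from Jamison's covering theorem~\cite{Jamison}. It is also a case of the restricted-variable Chevalley theorem of Schauz~\cite{Schauz} and Brink~\cite{Brink}; see~\cite{BC} for related results on structured sets. To our knowledge, \eqref{eq:old} and the elementary inequality $\Theta\le q/2$ are the best bounds previously known in terms of $q$ and $|S|$.

Our main result (Theorem~\ref{thm:main}) replaces the ratio $(q-1)/|S|$ in \eqref{eq:old} by a multiple of its logarithm. Let $q=p^k$ and $\ell=\log_p(q/|S|)$. We prove that
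\[
\TL\big(\Gamma(\F_q,S)\big)\le q^{1-1/K},\qquad
K=\begin{cases}3\ell+6,& p=2,\\ 2(p-1)(3\ell+6),& p \text{ odd},\end{cases}
\]
and that $3\ell+6$ can be lowered to $(1+o(1))\ell$ as $\ell\to\infty$. This is strictly stronger than \eqref{eq:old} whenever $|S|\le q/20$ for $p=2$, and whenever $|S|\le q/p^4$ for odd $p$. For example, if $p=2$ and $|S|=q/1024$, then \eqref{eq:old} allows rate about $1-1/1024$, and we show that the rate is at most $1-1/36$.

A construction with a single parity check shows that, for fixed $p$, the order of $K$ cannot be improved, and that for $p=2$ the leading constant $1$ is optimal. No upper bound on the ordinary Shannon capacity can give such a result. In characteristic two, every size $|S|\le q/2$ occurs for a Cayley graph with $\Theta=\vartheta=q/2$.

The proof treats $y,y^p,\dots,y^{p^{k-1}}$ as separate variables of degree one, an idea that goes back to the $p$-weight degree of Moreno and Moreno~\cite{MM}. A dense set has many standard monomials in these variables, so few of them suffice to cover all the variables. This step is a version of the results of Brace and Daykin~\cite{BD} and Frankl~\cite{Frankl} on multiply intersecting families. We then build a filtration of the syndrome space in which the covering produces a nonzero coefficient, in the manner of Alon, Linial and Meshulam~\cite{ALM}. For odd $p$ we use the permanent theorem from Keevash's recent proof of the additive basis conjecture~\cite{Keevash}. The case $p=2$ does not need it.

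Our bound improves on $\Theta\le q/2$ only when $K<\log_2q$, so it concerns fields of large degree over their prime field. In particular it says nothing new about odd cycles. It remains open whether $K=O(1+\log(q/|S|))$ is valid for symmetric sets with a constant independent of $p$, and what the best leading constant is for odd $p$.

\section{Upper bound on the linear Shannon capacity}

Throughout, $q=p^k$ with $p$ prime, $S\subseteq\F_q\setminus\{0\}$ is nonempty, and
\[
\ell=\log_p\frac{q}{|S|},\qquad N=\begin{cases}1,&p=2,\\ 2(p-1),&p\text{ odd}.\end{cases}
\]

\begin{defin}
A linear code $C\subseteq\F_q^n$ is \emph{$S$-free} if it has no nonzero word in $(S\cup\{0\})^n$. Let $\kappa(S)$ be the supremum of $n/r$ over all $S$-free codes, where $n\ge1$ is the length and $r$ is the codimension.
\end{defin}

For symmetric $S$, the $S$-free codes are exactly the linear independent sets in powers of $\Gamma(\F_q,S)$. Hence
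\[ \TL\big(\Gamma(\F_q,S)\big)=q^{1-1/\kappa(S)}, \]
and \eqref{eq:old} reads $\kappa(S)\le (q-1)/|S|$.

\begin{thm}[Main]\label{thm:main}
There is an absolute constant $C_0$ such that, for every finite field $\F_q$ and every nonempty $S\subseteq\F_q\setminus\{0\}$,
\begin{enumerate}[label=(\alph*)]
\item $\kappa(S)\le N(3\ell+6)$;
\item $\kappa(S)\le N\big(\ell+C_0(\ell\ln\ell)^{2/3}\big)$ if $\ell\ge3$.
\end{enumerate}
In particular, for symmetric $S$ we have $\TL(\Gamma(\F_q,S))\le q^{1-1/K}$, where $K$ is the right-hand side of (a), or of (b) when $\ell\ge 3$.
\end{thm}

We use two results from the literature. The first is the defect form of Rado's theorem.

\begin{lem}[\cite{Rado,Perfect}]\label{lem:rado}
Let $(R_i)_{i\in I}$ be a finite family of finite subsets of a finite-dimensional vector space. Suppose that for every $X\subseteq I$ the span of $\bigcup_{i\in I\setminus X}R_i$ has codimension at most $|X|$. Then one can choose at most one vector from each $R_i$ so that the chosen vectors form a basis.
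\end{lem}

\begin{lem}\label{lem:perm}
Let $V$ be a $d$-dimensional space over a field of characteristic $p$, and let $\lambda_1,\dots,\lambda_d$ be a basis of $V^*$. If the family $(v_e)_{e\in E}$ can be partitioned into $N$ bases of $V$, then some squarefree monomial has a nonzero coefficient in
\[ \prod_{a=1}^d\Big(\sum_{e\in E}\lambda_a(v_e)\,x_e\Big)^{p-1}. \]
\end{lem}

For $p=2$, the coefficient of $\prod_e x_e$ is the determinant of $(\lambda_a(v_e))$, which is nonzero. For odd $p$ the lemma is due to Keevash~\cite[Corollary~1.3]{Keevash}, following work of Yu for $p=3$. He states it over $\F_p$, and we need it over $\F_q$. The Appendix therefore carries out his argument over an arbitrary field.

\subsection{Standard monomials}

We first pass from $S$ to a set that spans $\F_q$. Let $L$ be the $\F_p$-span of $S$, and let $c<k$ be its codimension. Put
\[ \phi(x)=\prod_{a\in L}(x-a),\qquad \psi(x)=\prod_{a\in\phi(\F_q)}(x-a). \]
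A polynomial of this kind, whose roots form an additive subgroup, is additive~\cite{Ore}. Thus $\psi(x)=\sum_{a=0}^c\psi_ax^{p^a}$. The polynomial $\psi(\phi(x))$ is monic of degree $q$ and vanishes on $\F_q$, so it equals $x^q-x$. Applying $\phi$ gives $\phi(\psi(\phi(x)))=\phi(x)^q-\phi(x)$, and hence $\phi(\psi(x))=x^q-x$. So $\psi$ maps $\F_q$ into $L$. Its kernel has size $p^c$, so it maps onto $L$. Define
\[ T=\psi^{-1}(S)\cup\{0\}\subseteq\F_q . \]
Then $T$ spans $\F_q$ over $\F_p$, and $|T|>p^c|S|$. Its density $\delta=|T|/q$ therefore satisfies
\begin{equation}\label{eq:density}
0\le\log_p(1/\delta)<\ell-c .
\end{equation}

We regard a polynomial in $Y_0,\dots,Y_{k-1}$ as a function on $T$ by substituting $Y_j=y^{p^j}$. Order the monomials first by total degree, and then lexicographically with $Y_0\succ\dots\succ Y_{k-1}$. A monomial is \emph{standard} if, as a function on $T$, it is not an $\F_q$-linear combination of smaller monomials.

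\begin{lem}\label{lem:std}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item There are $|T|$ standard monomials. They are closed under taking divisors, and all their exponents are less than $p$.
\item The functions $1,Y_0,\dots,Y_{k-1}$ are linearly independent on $T$. In particular they are standard.
\item If $M$ is standard and does not involve $Y_{k-1}$, then the monomial $M^+$ obtained by replacing each $Y_j$ with $Y_{j+1}$ is standard.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Every function on $T$ is a polynomial in $Y_0$, so the standard monomials form a basis of $\F_q^T$. A multiple of a nonstandard monomial is nonstandard. Also $Y_j^p=Y_{j+1\bmod k}$ as functions. This proves (i).

A linear relation as in (ii) has constant term zero, because $0\in T$. It is then an additive polynomial in $y$ of degree less than $q$ that vanishes on a spanning set, hence on $\F_q$. So it is trivial.

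For (iii), suppose that $M^+$ is a combination of smaller monomials. Since $M^+$ does not involve $Y_0$, each of these either has smaller degree or does not involve $Y_0$. Take $p$-th roots of the values. This replaces each $Y_j$ with $Y_{j-1\bmod k}$, and expresses $M$ as a combination of monomials smaller than $M$, a contradiction.
\end{IEEEproof}

Let $\D$ be the family of sets $D\subseteq\{0,\dots,k-1\}$ for which $\prod_{j\in D}Y_j$ is standard. By Lemma~\ref{lem:std}, $\D$ contains all singletons and is closed under taking subsets. Moreover,
\begin{equation}\label{eq:shift}
D\in\D,\ a\ge0\quad\Longrightarrow\quad (D+a)\cap\{0,\dots,k-1\}\in\D .
\end{equation}

\begin{lem}\label{lem:cover}
Let $g\ge2$ be an integer, and let $\mu>1$ satisfy $\mu+(p-1)\mu^{1-g}\le p$. Then there are $g$ members of $\D$ whose union misses at most $\log_\mu(1/\delta)$ elements of $\{0,\dots,k-1\}$.
\end{lem}

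\begin{IEEEproof}
The exponent vectors of the standard monomials form a down-closed set $\mathcal B\subseteq\{0,\dots,p-1\}^k$ of density $\delta$. For a prefix $z$, let $\delta(z)$ be the fraction of its completions that lie in $\mathcal B$. We build $g$ zero-one vectors $z_1,\dots,z_g$ one coordinate at a time, and track $\Pi=\prod_s\delta(z_s)$. Initially $\Pi=\delta^g$.

Given the current prefixes, let $\theta=\max_s\delta(z_s1)/\delta(z_s0)\in[0,1]$. Since $\delta(z_sa)$ is nonincreasing in the last digit $a$, and its average over $a$ is $\delta(z_s)$, we have
\[ \frac{\delta(z_s0)}{\delta(z_s)}\ge\frac{p}{1+(p-1)\theta}\qquad\text{for every }s. \]
If $\theta\le\mu^{-g}$, append $0$ to every prefix. By the hypothesis on $\mu$, this multiplies $\Pi$ by at least $\mu^g$. Otherwise, append $1$ to a prefix attaining the maximum and $0$ to the others. This multiplies $\Pi$ by at least
\[ \theta\Big(\frac{p}{1+(p-1)\theta}\Big)^g . \]
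The logarithm of this expression is concave in $\ln\theta$, and is nonnegative at $\theta=\mu^{-g}$ and at $\theta=1$. So $\Pi$ does not decrease.

At the end $\Pi$ is positive, so every $z_s$ lies in $\mathcal B$ and $\Pi=1$. Hence there were at most $\log_\mu(1/\delta)$ steps of the first kind. The supports of the $z_s$ cover all other coordinates.
\end{IEEEproof}

\subsection{From a covering to a codeword}

The next proposition is the main step of the proof.

\begin{prop}\label{prop:key}
Let $b\ge0$ and $m,\Delta\ge1$ be integers. If $\{j: b\le j<k\}$ is covered by $m$ members of $\D$, then
\[ \kappa(S)\le N(c+b+\Delta)\Big(1+\frac m\Delta\Big). \]
\end{prop}

\begin{IEEEproof}
Let $h_1,\dots,h_n\in\F_q^r$ be the columns of a parity-check matrix, where $n>N(c+b+\Delta)(1+m/\Delta)\,r$. We find a nonzero $x\in(S\cup\{0\})^n$ with $\sum_i x_ih_i=0$. Since $\D$ is closed under subsets, we may partition $\{j:b\le j<k\}$ into possibly empty sets $D_1,\dots,D_m\in\D$.

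\smallskip\noindent\emph{Step 1: Linearization.}
For $v\in\F_q^r$, write $\widetilde v=(v,v^p,\dots,v^{p^{k-1}})\in(\F_q^r)^k$. Powers are taken entrywise, and the $k$ blocks are indexed by $\mathbb Z/k$. Put $\psi_a=0$ for $c<a<k$, and read the index of $\psi_a$ modulo $k$. For $j\ge0$, let $w_{ij}$ be the vector whose block $l$ is $(\psi_{j-l}h_i)^{p^l}$. Then $w_{i,j+k}=w_{ij}$, and
\begin{equation}\label{eq:lin}
\widetilde{\psi(y)h_i}=\sum_{j=0}^{k-1}y^{p^j}w_{ij}\qquad(y\in\F_q).
\end{equation}
The vector $w_{ij}$ is supported on the blocks $j-c,\dots,j$. The semilinear map $\Phi$ given by $\Phi(z)_l=z_{l-1}^{\,p}$ sends $w_{ij}$ to $w_{i,j+1}$.

\smallskip\noindent\emph{Step 2: Choosing a filtration.}
For $t\in\mathbb Z_{\ge0}^n$, define
\[ U(t)=\spn_{\F_q}\{w_{ij}:0\le j<t_i\},\qquad \|t\|=\sum_i\max(t_i-b,0). \]
Put $\beta=1/(N(m+\Delta))$. If all $t_i$ equal $b+\Delta$, then $U(t)$ is supported on at most $c+b+\Delta$ blocks. By our assumption on $n$, this vector $t$ satisfies
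\begin{equation}\label{eq:excess}
\beta\|t\|>\dim U(t).
\end{equation}
Fix a coordinatewise minimal $t\in\{0,\dots,b+\Delta\}^n$ satisfying \eqref{eq:excess}, and let $E=\{i:t_i>0\}$. Then $E\ne\emptyset$. By minimality, $t_i>b$ for all $i\in E$, and
\begin{equation}\label{eq:minimal}
\dim U(t)-\dim U(t')<\beta\big(\|t\|-\|t'\|\big)\qquad\text{for all } t'\le t,\ t'\ne t .
\end{equation}
Define $U_u=U(t+u\mathbf 1_E)$ for $u\ge-1$, and $V_u=U_u/U_{u-1}$ for $u\ge0$. The space $V_u$ is spanned by the classes of $w_{i,t_i+u-1}$ with $i\in E$. For $u\ge u^*:=\max(0,k-1-b)$, the space $U_u$ equals
\[ U:=\spn_{\F_q}\{w_{ij}:i\in E,\ 0\le j<k\}. \]

Say that $B\subseteq E$ \emph{spans} $V_u$ if the classes with $i\in B$ already span it. Since $\Phi(U_{u-1})\subseteq U_u$ and $\Phi(w_{i,t_i+u-1})=w_{i,t_i+u}$, a set that spans $V_u$ also spans $V_{u+1}$. So a set that spans $V_0$ spans every $V_u$.

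\smallskip\noindent\emph{Step 3: Disjoint spanning sets.}
Let $X\subseteq E$ be nonempty. We apply \eqref{eq:minimal} twice. Setting the coordinates of $t$ in $X$ to zero shows that the vectors $w_{ij}$ with $i\in E\setminus X$ and $j<t_i$ span a subspace of $U_0$ of codimension less than $\beta\Delta|X|$. Taking $t'=t-\mathbf 1_X$ shows that the classes of $w_{i,t_i-1}$ with $i\in E\setminus X$ span a subspace of $V_0$ of codimension less than $\beta|X|$.

Now work in $U_0^{\oplus N}\oplus V_0^{\oplus Nm}$. Let $R_i$ consist of the vectors $w_{ij}$ with $j<t_i$, each placed in any one copy of $U_0$, together with the class of $w_{i,t_i-1}$ placed in any one copy of $V_0$. The span of $\bigcup_{i\in E\setminus X}R_i$ has codimension less than $N\beta(\Delta+m)|X|=|X|$, hence at most $|X|-1$. Thus, after fixing any $i_0\in E$, we may apply Lemma~\ref{lem:rado} with $I=E\setminus\{i_0\}$. We obtain pairwise disjoint subsets
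\[ I_\nu,\quad B_{s,\nu}\qquad(1\le\nu\le N,\ 1\le s\le m) \]
of $E\setminus\{i_0\}$ with the following properties. Each $B_{s,\nu}$ spans $V_0$, and hence every $V_u$. For each $\nu$, the vectors $w_{i,j(i)}$ with $i\in I_\nu$ form a basis of $U_0$, for suitable $j(i)<t_i$. By periodicity we may assume that $j(i)<k$.

\smallskip\noindent\emph{Step 4: Choosing a monomial.}
Introduce variables $Y_{ij}$ for $i\in E$ and $0\le j<k$, and put $\Lambda=\sum_{i,j}Y_{ij}w_{ij}$. Give $Y_{ij}$ the \emph{level} $\max(0,j-t_i+1)$. If this level is $u$, then $w_{ij}\in U_u$.

Let $d_0=\dim U_0$, let $d_u=\dim V_u$ for $1\le u\le u^*$, and let $d=\sum_u d_u=\dim U$. Choose a basis $(\lambda_{u,a})_{0\le u\le u^*,\,1\le a\le d_u}$ of $U^*$ as follows. The $\lambda_{0,a}$ restrict to a basis of $U_0^*$. For $u\ge1$, the $\lambda_{u,a}$ vanish on $U_{u-1}$ and induce a basis of $V_u^*$. Then the linear form $\lambda_{u,a}(\Lambda)$ involves only variables of level at least $u$. Let $Q_u$ be the polynomial obtained from $\prod_a\lambda_{u,a}(\Lambda)^{p-1}$ by setting all variables of level greater than $u$ to zero.

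Apply Lemma~\ref{lem:perm} to the $N$ bases of $U_0$ from Step~3. It gives $J_0\subseteq\bigcup_\nu I_\nu$ of size $(p-1)d_0$ such that $\prod_{i\in J_0}Y_{i,j(i)}$ has a nonzero coefficient in $Q_0$.

For $1\le u\le u^*$, let $s$ be the index with $b+u\in D_s$. Choose a basis of $V_u$ from each of $B_{s,1},\dots,B_{s,N}$. Every index $i$ used here satisfies $t_i+u-1<k$, since otherwise periodicity would put $w_{i,t_i+u-1}$ in $U_{u-1}$. Lemma~\ref{lem:perm} gives $J_u\subseteq\bigcup_\nu B_{s,\nu}$ of size $(p-1)d_u$ such that $\prod_{i\in J_u}Y_{i,t_i+u-1}$ has a nonzero coefficient in $Q_u$.

Let $M$ be the product of these $u^*+1$ monomials, so that $\deg M=(p-1)d$. Write $M=\prod_{i\in E}M_i$, where $M_i$ involves only $Y_{i0},\dots,Y_{i,k-1}$. We view each $M_i$ as a monomial in $Y_0,\dots,Y_{k-1}$, and choose a linear functional $f_i$ on $\F_q^T$ according to three cases.
\begin{itemize}
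\item If $M_i=1$, let $f_i$ be evaluation at a fixed point $y^*\in\psi^{-1}(S)$. This case includes $i=i_0$.
\item If $i\in J_0$, then $M_i=Y_{j(i)}$. By Lemma~\ref{lem:std}(ii), we can take $f_i$ to be $1$ on $M_i$ and $0$ on every other monomial of degree at most one.
\item Otherwise $i$ lies in some $B_{s,\nu}$. Then $M_i$ is squarefree and has no variable of level $0$. Its support is a subset of $D_s$ shifted by $t_i-1-b\ge0$. By \eqref{eq:shift}, $M_i$ is standard. So we can take $f_i$ to be $1$ on $M_i$ and $0$ on all smaller monomials.
\end{itemize}
Let $f=\bigotimes_{i\in E}f_i$. It acts on polynomials in the $Y_{ij}$ through the substitution $Y_{ij}=y_i^{p^j}$. It is a linear combination of evaluations at points $y\in T^E$ with $y_{i_0}=y^*$.

\smallskip\noindent\emph{Step 5: The polynomial.}
The Moore matrix $(\gamma_a^{p^j})_{a,j}$ of an $\F_p$-basis $(\gamma_a)$ of $\F_q$ is invertible. Hence the map $v\mapsto\widetilde v$ sends $\F_p$-independent vectors to $\F_q$-independent vectors. By \eqref{eq:lin}, it also follows that the image of $H=\sum_{i\in E}Lh_i$ spans $U$. So an $\F_p$-basis of $H$ is sent to an $\F_q$-basis of $U$. The dual basis $\xi_1,\dots,\xi_d$ takes values in $\F_p$ on the image of $H$. Therefore
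\[ P=\prod_{a=1}^d\big(1-\xi_a(\Lambda)^{p-1}\big) \]
takes the value $1$ at $y\in T^E$ if $\sum_{i\in E}\psi(y_i)h_i=0$, and the value $0$ otherwise. It suffices to show that $f(P)\neq0$. Indeed, there is then a solution $y\in T^E$ with $y_{i_0}=y^*$, and we take $x_i=\psi(y_i)$ for $i\in E$ and $x_i=0$ elsewhere.

Let $M'=\prod_iM_i'$ be a monomial of degree at most $(p-1)d$ with $f(M')\ne0$. Each $f_i$ vanishes on monomials of degree less than $\deg M_i$, so $\deg M_i'=\deg M_i$ for all $i$. Moreover, $M'$ is not divisible by any $Y_{ij}^p$, since otherwise $M'_i$ would agree on $T$ with a monomial of smaller degree. So $f(P)$ depends only on the part of $P$ of degree $(p-1)d$, taken modulo the ideal generated by the $Y_{ij}^p$.

The ideal $(\xi_1^p,\dots,\xi_d^p)$ of the symmetric algebra of $U^*$ contains the $p$-th power of every linear form, so it does not depend on the basis. The quotient is one-dimensional in degree $(p-1)d$. Hence $\prod_a\xi_a^{p-1}$ and $\prod_{u,a}\lambda_{u,a}^{p-1}$ agree in the quotient up to a nonzero scalar. It follows that $f(P)$ is a nonzero multiple of $f(Q)$, where
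\[ Q=\prod_{u,a}\lambda_{u,a}(\Lambda)^{p-1}. \]

Define the \emph{profile} of a monomial to be the list of its degrees in the variables of level $0,1,\dots,u^*$, and order profiles lexicographically. The profile of $M$ is $((p-1)d_u)_u$. No monomial of $Q$ has a larger profile, and the part of $Q$ with this profile is $\prod_uQ_u$. The $Q_u$ involve disjoint sets of variables, so $M$ has a nonzero coefficient in $Q$.

Finally, let $M'\neq M$ have degree $(p-1)d$ and $f(M')\ne0$. Any $i$ with $M_i'\ne M_i$ belongs to the third case of Step~4, and $M_i'\succ M_i$. If $M_i'$ contains a variable of level $0$, then it has a larger profile than $M_i$, which contains none. If it does not, then it again has a larger profile, because the positive levels list the remaining variables in their lexicographic order. Summing over $i$, we see that $M'$ has a larger profile than $M$, so it does not occur in $Q$. Thus $f(Q)$ is the coefficient of $M$ in $Q$, which is nonzero.
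\end{IEEEproof}

\subsection{Proof of the main theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) Lemma~\ref{lem:cover} applies with $g=3$ and $\mu=p^{2/3}$, because $1+(p-1)/p^2\le5/4<p^{1/3}$. By \eqref{eq:density}, three members of $\D$ cover all but at most $\frac32(\ell-c)$ indices. Adding singletons, we cover $\{0,\dots,k-1\}$ by $m\le3+\frac32(\ell-c)$ members of $\D$. Proposition~\ref{prop:key} with $b=0$ and $\Delta=\max(c,m)$ gives
\[ \kappa(S)\le N\Big(c+m+\Delta+\frac{cm}\Delta\Big)=2N(c+m)\le N(3\ell+6). \]

(b) All implied constants below are absolute. Take
\[ \mu=p^{\ell/(\ell+1)}\ge\sqrt2,\qquad g=1+\lceil2\log_2(2\ell+2)\rceil . \]
Then
\[ p-\mu\ge p\big(1-2^{-1/(\ell+1)}\big)\ge\frac{p}{2\ell+2}\ge(p-1)\mu^{1-g}. \]
By Lemma~\ref{lem:cover} and \eqref{eq:density}, there are $g$ members of $\D$ that cover everything outside a set $R$ of size at most $\ell-c+1$.

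Put $\Delta=\lceil(\ell\ln\ell)^{2/3}\rceil$ and $b=|R|+\Delta$. For $0\le a<b$, shifting these $g$ sets by $a$ as in \eqref{eq:shift} gives members of $\D$ that cover every $j$ with $b\le j<k$ and $j-a\notin R$. For a given such index $j\ge b$, a uniformly random $a$ has $j-a\in R$ with probability at most $|R|/b=1-\Delta/b$. Use the original $g$ sets together with
\[ g'=\big\lfloor(b/\Delta)\ln(\ell+1)\big\rfloor+1 \]
independent random shifts of them. The expected number of uncovered indices in $\{j:b\le j<k\}$ is at most $|R|e^{-g'\Delta/b}<1$. So this interval can be covered by $m=g(g'+1)$ members of $\D$.

Since $\Delta=O(\ell)$ and $b=O(\ell)$, we have $m=O(\ell\ln^2\ell/\Delta)$. As $\Delta^3\ge\ell^2\ln^2\ell$, this gives $m/\Delta=O(\Delta/\ell)$. Proposition~\ref{prop:key} now yields
\[ \kappa(S)\le N(\ell+1+2\Delta)\big(1+O(\Delta/\ell)\big)=N\big(\ell+O(\Delta)\big). \]
\end{IEEEproof}

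\begin{remark}
Proposition~\ref{prop:key} also responds to the structure of $S$. For example, if $S$ generates the additive group of $\F_q$, then $c=0$, and the choice $b=0$, $\Delta=1$ gives $\kappa(S)\le N(m+1)\le N(\frac32\ell+4)$.
\end{remark}

\section{Comparison to lower bounds and to the Shannon capacity}

We now show that Theorem~\ref{thm:main} has the right order in each fixed characteristic, and that it does not follow from any bound on $\Theta$. For $1\le s\le q-1$, with $s$ even if $p$ is odd, let $\kappa^*(q,s)$ be the maximum of $\kappa(S)$ over symmetric sets $S$ of size $s$. Thus $q^{1-1/\kappa^*(q,s)}$ is the best possible upper bound on $\TL$ in terms of $q$ and $|S|$. As before, $\ell=\log_p(q/s)$.

\subsection{Graphs for which the bound is nearly attained}

\begin{prop}\label{prop:lower}
If $\ell\ge1$, then $\kappa^*(q,s)\ge\lfloor\log_2p\rfloor\,\lfloor\ell\rfloor$.
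\end{prop}

\begin{IEEEproof}
Write $\F_q=\F_p(\gamma)$, and put $d=k-\lfloor\ell\rfloor$. Let $S^+$ be the set of values at $\gamma$ of the monic polynomials of degree $d$ over $\F_p$. Then $|S^+|=p^d\ge s$, so there is a symmetric set $S\subseteq S^+\cup(-S^+)$ of size $s$. Consider the code defined by the single equation
\[ \sum_{0\le j<\lfloor\ell\rfloor}\ \sum_{0\le a<\lfloor\log_2p\rfloor}2^a\gamma^j\,x_{a,j}=0 . \]
Let $x\neq0$ have entries in $S\cup\{0\}$, and let $j$ be maximal such that some $x_{a,j}$ is nonzero. The left-hand side is a polynomial in $\gamma$ of degree at most $d+j<k$. Its coefficient of $\gamma^{d+j}$ is a nonempty signed sum of distinct powers $2^a$. This sum is a nonzero integer of absolute value less than $p$. So $x$ is not a codeword, and the code is $S$-free of codimension one.
\end{IEEEproof}

Together with Theorem~\ref{thm:main}, this gives the following.

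\begin{cor}\label{cor:tight}
For each fixed $p$ and all $\ell\ge1$, the ratio $\kappa^*(q,s)/\ell$ lies between two positive constants that depend only on $p$. For $p=2$ and $\ell\ge3$,
\[ \lfloor\ell\rfloor\le\kappa^*(q,s)\le\ell+C_0(\ell\ln\ell)^{2/3}. \]
\end{cor}

If $S$ is not required to be symmetric, we may take $S\subseteq S^+$ and use each coefficient $\gamma^j$ exactly $p-1$ times. The same argument gives $\kappa(S)\ge(p-1)\lfloor\ell\rfloor$. For general sets with $\ell\ge1$, Theorem~\ref{thm:main} is therefore optimal up to an absolute constant in every characteristic.

\subsection{The gap between linear and general Shannon capacity}

Let $q=2^k$, and let $S$ be any nonempty set disjoint from some $\F_2$-hyperplane. Such sets exist in every size up to $q/2$. The graph $G=\Gamma(\F_q,S)$ is bipartite and has a perfect matching, so
\[ \alpha(G)=\Theta(G)=\vartheta(G)=q/2 . \]
For these graphs, no upper bound on the Shannon capacity can give more than $\TL(G)\le q/2$. The bound \eqref{eq:old} does no better once $|S|\le(q-1)/\log_2q$. Corollary~\ref{cor:tight} determines the extremal behavior far below this size.

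\begin{cor}\label{cor:gap}
Let $p$ be fixed and let $q=p^k\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item The largest value of $\TL(\Gamma(\F_q,S))$ over symmetric sets of size $s=s(q)$ is $o(q)$ if and only if $s=q^{1-o(1)}$.
\item If $p=2$ and $s=q^{1-\varepsilon+o(1)}$ for a fixed $0<\varepsilon\le1$, then this largest value is $\big(2^{-1/\varepsilon}+o(1)\big)q$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
The largest value is $q\cdot p^{-k/\kappa^*(q,s)}$. By Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:lower}, we have $\kappa^*(q,s)=o(k)$ if and only if $\ell=o(k)$. This is (a). In (b) we have $\ell=(\varepsilon+o(1))k$, so Corollary~\ref{cor:tight} gives $\kappa^*(q,s)=(\varepsilon+o(1))k$.
\end{IEEEproof}

By comparison, \eqref{eq:old} gives $\TL=o(q)$ only when $s\log q/q\to\infty$, and in the setting of (b) it gives only $(1-o(1))q$. For the bipartite graphs above, Corollary~\ref{cor:gap} shows that $\Theta/\TL$ tends to infinity whenever $|S|=q^{1-o(1)}$.

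\section*{Appendix: Lemma~\ref{lem:perm} over an arbitrary field}

The argument in this appendix is Keevash's~\cite[Sections~2 and~3]{Keevash}, and we claim no novelty for it. We use a slightly different complex, and we allow any ground field. Let $p$ be odd. By extending scalars, we may assume that the ground field $\K$ is algebraically closed.

Put $A(E)=\K[x_e:e\in E]/(x_e^2:e\in E)$, graded by degree. Every linear form in $A(E)$ has $p$-th power zero. We quote the following fact, which is stated for every field of characteristic $p$ in~\cite[Lemma~2.3]{Keevash}. If $z\in A(E)_1$ involves exactly $a$ variables, $1\le j<p$, and $2n+j-1<a$, then
\begin{equation}\label{eq:oneform}
\ker\big(z^j:A(E)_n\to A(E)_{n+j}\big)=z^{p-j}A(E)_{n-p+j}.
\end{equation}

Let $a_1,\dots,a_d$ be the basis of $V$ dual to $\lambda_1,\dots,\lambda_d$, and put $u_i=\sum_e\lambda_i(v_e)x_e$. We must show that $\prod_iu_i^{p-1}\ne0$ in $A(E)$. On $\cK=A(E)\otimes\bigwedge V$, let $\epsilon_i$ be exterior multiplication by $a_i$, and let $\iota_i$ be contraction with $\lambda_i$. For $t\in\K^d$, define
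\[ \partial_t=\partial_0+\sum_it_iu_i^{p-1}\iota_i,\qquad \partial_0=\sum_iu_i\epsilon_i . \]
Then $\partial_t^2=\sum_it_iu_i^p=0$. Give each $x_e$ weight $2$ and each $a_i$ weight $p-2$, so that $\partial_t$ raises the weight by $p$. For a subspace $Z\subseteq\K^d$, regard the $t_i$ as functions on $Z$ of weight zero. Let $H_W(Z)$ be the cohomology of $(\K[Z]\otimes\cK,\partial_t)$ in weight $W$.

\smallskip\noindent\textbf{Claim.} \emph{Let $(v_e)_{e\in E}$ be any finite family in $V$ such that each subspace $F$ contains at most $2(p-1)\dim F$ of its members. Then $H_W(Z)=0$ whenever $W+p\codim Z<|E|$.}

\smallskip
We use induction on $d$. If $d=0$, then $E=\emptyset$ and the claim is clear. Let $d\ge1$.

\smallskip\noindent\emph{Fibers at nonzero points.}
Let $t\ne0$, write $t_i=s_i^p$, and put
\[ \lambda=\sum_is_i\lambda_i,\qquad z=\sum_is_iu_i,\qquad E'=\{e:\lambda(v_e)=0\},\qquad F=\spn\{v_e:e\in E'\}. \]
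We show that
\begin{equation}\label{eq:fiber}
(\cK,\partial_t)\text{ is exact in all weights less than }|E|-p\dim F .
\end{equation}
The identity $\sum_iu_i(t_iu_i^{p-1}-s_iz^{p-1})=0$ holds even if the $u_i$ are indeterminates. By exactness of the Koszul complex, $t_iu_i^{p-1}-s_iz^{p-1}=\sum_j\omega_{ij}u_j$ for an alternating matrix $(\omega_{ij})$ of forms of degree $p-2$. We have $[\iota_i\iota_j,\partial_0]=u_j\iota_i-u_i\iota_j$. So the weight-preserving automorphism $\prod_{i<j}(1+\omega_{ij}\iota_i\iota_j)$ conjugates $\partial_0+z^{p-1}\sum_is_i\iota_i$ to $\partial_t$.

The former differential depends only on $\lambda$, and not on the basis. We may therefore assume that $\lambda=\lambda_d$ and $z=u_d$. Write $\cK=\cK'\otimes\cK''$, where
\[ \cK'=A(E')\otimes{\textstyle\bigwedge}\ker\lambda,\qquad \cK''=A(E\setminus E')\otimes{\textstyle\bigwedge}\langle a_d\rangle . \]
Filter $\cK$ by the exterior degree in $\ker\lambda$ minus the degree in the variables indexed by $E'$. The terms $\lambda_i(v_e)x_e\epsilon_i$ with $i<d$ and $e\notin E'$ raise this quantity, and all other terms of the differential preserve it. So the associated graded complex is the tensor product of $(\cK',\sum_{e\in E'}x_ev_e\wedge{})$ and $(\cK'',z\epsilon_d+z^{p-1}\iota_d)$.

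The first factor is the complex with differential $\partial_0$ for the family $E'$ in $F$, tensored with an exterior algebra of nonnegative weights. Since $\dim F<d$, induction shows that its cohomology lies in weights at least $|E'|-p\dim F$. By \eqref{eq:oneform} with $j=1$ and $j=p-1$, the cohomology of the second factor lies in weights at least $|E\setminus E'|$. The K\"unneth formula and the finiteness of the filtration give \eqref{eq:fiber}.

\smallskip\noindent\emph{The induction on weight.}
We now induct on $\rho=W+p\codim Z$, and for fixed $\rho$ on $\dim Z$. The case $\rho<0$ is clear. If $Z'\subset Z$ is the hyperplane defined by a nonzero linear form $y$, there is an exact sequence
\begin{equation}\label{eq:les}
H_{W-p}(Z)\longrightarrow H_{W-p}(Z')\longrightarrow H_W(Z)\xrightarrow{\ y\ }H_W(Z).
\end{equation}
Apply it along the flag $Z_i=\{t_{i+1}=\dots=t_d=0\}$. The connecting map from $Z_{i-1}$ to $Z_i$ is induced by $u_i^{p-1}\iota_i$. Consequently:
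\begin{quote}
$(*)$ Suppose that $H_W(Z)=0$ whenever $W+p\codim Z=\rho-p$. If $\zeta$ is a cycle of $(\cK,\partial_0)$ of weight $\rho-pd$ that is not a boundary, then $\big(\prod_iu_i^{p-1}\big)\iota_d\cdots\iota_1\zeta\ne0$.
\end{quote}
Indeed, under this hypothesis each of the $d$ connecting maps is injective.

Let $\rho<|E|$, and first suppose that $Z=0$. Since $|E|\le2(p-1)d$, we have $\rho-pd<(p-2)d$. An element of this weight has no component of exterior degree $d$, so $\iota_d\cdots\iota_1$ kills it. By $(*)$, every cycle of this weight is a boundary.

Now let $Z\neq0$. By \eqref{eq:les} and the induction on $\dim Z$, every nonzero linear form on $Z$ acts injectively on $H_W(Z)$. Consider the linear forms $y_e(t)=\sum_it_i\lambda_i(v_e)^p$, whose value at $t$ is $\lambda(v_e)^p$. Let $\pi$ be the product of one nonzero linear form on $Z$ and all those $y_e$ that are not identically zero on $Z$. At a point $t\in Z$ with $\pi(t)\ne0$, we have $t\ne0$, and $e\in E'$ only if $y_e$ vanishes on $Z$. Hence $\dim F\le\codim Z$, and by \eqref{eq:fiber} the fiber at $t$ is exact in weight $W$.

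For a complex of finite free modules, exactness of a fiber at some position implies exactness of the localization at that position. So the finitely generated module $H_W(Z)$ is supported on $\{\pi=0\}$, and a power of $\pi$ annihilates it. But $\pi$ acts injectively. Therefore $H_W(Z)=0$, and the claim is proved.

\smallskip\noindent\emph{Conclusion.}
A union of $2(p-1)$ bases satisfies the hypothesis of the claim, with $|E|=2(p-1)d$. The element $\zeta=1\otimes a_1\wedge\dots\wedge a_d$ is a cycle of weight $|E|-pd$. It is not a boundary, because boundaries have no constant term in the $x_e$. Applying $(*)$ with $\rho=|E|$ gives $\prod_iu_i^{p-1}\neq0$, as required.

\end{document}
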